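\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Proving Coverage for Nearest Neighbor Conformal Prediction using the Smallest Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Failures of a robot policy can be scarce, so it is desirable to use the same examples both to describe an unsafe region and to calibrate it. Feldman et al.\ showed that this is possible: balls around the observed failures, with radius set to a quantile of their nearest neighbor distances, contain the next failure with probability at least $1-\epsilon$. The existing proofs compare this region with a full conformal prediction set. We give a direct proof in a few lines, by leaving out each state in turn and looking at the smallest of the resulting thresholds. It uses no lemma, no auxiliary prediction set, and no tie-breaking, and it applies to every distribution and dissimilarity measure. Separately, we reprove the accompanying overcoverage bound for symmetric dissimilarities. We show that the bound stated for asymmetric ones fails in general and prove a weaker replacement.
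\end{abstract}

\section{Introduction}
\label{sec: intro}

A warning system for a robot must often be built from a handful of states that a human has flagged as unsafe. Feldman, Vincent, Adang, Low, and Schwager~\cite{feldman} raise an alert whenever the robot comes within a threshold $r$ of one of $N$ such error states. They take $r$ to be the $k$'th smallest nearest neighbor distance among those same states, with $k=\lceil (N+1)(1-\epsilon)\rceil$. Their main theorem says that a new error state triggers the alert with probability at least $1-\epsilon$. Their miss rate guarantee for whole trajectories rests on this result.

The theorem needs an argument because the scores are not exchangeable. Each observed state is compared with $N-1$ others, while the new state is compared with $N$. The existing proofs~\cite{feldman,waldron} introduce a second family of scores that is exchangeable, apply the conformal rank bound to it, and transfer the conclusion back.

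We work only with the thresholds that the method itself computes. Take all $N+1$ states, leave out each in turn, and compute the threshold from the rest. By definition of the \emph{smallest} of these thresholds, $k$ states have a neighbor within that distance. Each of them therefore has a neighbor within its own threshold. So at least $k$ of the $N+1$ states would trigger the alert if they arrived last, and symmetry gives the probability $k/(N+1)$.

Our contributions are as follows.
\begin{itemize}
    \item We prove the coverage theorem of~\cite{feldman} at full strength by the argument just described.
    \item We recover the symmetric overcoverage bound of~\cite{feldman} by counting the same states from above.
    \item We give a counterexample to the asymmetric overcoverage bound of~\cite{feldman}, together with a valid replacement.
\end{itemize}
The first item does not depend on the other two.

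\section{Literature Review}
\label{sec: lit_rev}

We describe the earlier proofs of the theorem and then the leave-one-out arguments from which ours borrows.

\subsection{Reduction to Full Conformal Prediction}

The proof in~\cite{feldman} combines a rank lemma based on random tie-breaking, a lemma comparing order statistics, and the fact that an extra state can only lower a nearest neighbor score. Waldron~\cite{waldron} treats the sum of the several smallest dissimilarities, which includes the nearest neighbor score, and notes that symmetry and monotonicity of the score are what matter. That proof also shows that the calibrated set contains a full conformal set, and then cites the validity of the latter. We use the same monotonicity, but neither the containment nor the conformal guarantee.

\subsection{Leave-One-Out Counting}

Bounding an error probability by counting leave-one-out errors among $N+1$ points is classical~\cite{haussler,vovk}. The argument closest to ours is that of Barber, Cand\`es, Ramdas, and Tibshirani~\cite{barber} for jackknife-minmax regression intervals, and it can be adapted to nearest neighbor scores. They build a comparison matrix from leave-two-out residuals and call a point strange if its row sum is large. They bound the number of strange points by examining an extremal one, and then show that a miss makes the test point strange.

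We keep the count and the idea of an extremal choice, but we minimize the threshold itself, over all states. Its definition then supplies $k$ covered states at once, so the matrix, the strange set, and the translation back to coverage are not needed. Comparison with a threshold that treats all $N+1$ points alike also underlies conformal risk control~\cite{crc}, where that threshold is defined by a separate calibration on the enlarged sample.

\section{Overview of Conformal Prediction}
\label{sec: cp_overview}

Random variables are exchangeable if their joint distribution is invariant under permutations, as it is for IID samples. Conformal prediction~\cite{vovk,lei} is usually justified by a rank bound. If scores $s_1,\dots,s_{N+1}$ are exchangeable and $s_{(k)}$ is the $k$'th smallest of the first $N$, then
\begin{equation}
\label{eq: rank}
    \Pr[s_{N+1}\le s_{(k)}]\ge k/(N+1).
\end{equation}
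Full conformal prediction obtains such scores by rescoring every observed point after the query point has been added, so its threshold depends on the query.

We recall Eq.~\ref{eq: rank} only for comparison. The sole probabilistic fact in our main proof is that the expected number of events that occur is the sum of their probabilities.

\section{Problem Setting}
\label{sec: problem_setting}

Let $\mathcal{X}$ be a measurable state space and let $d:\mathcal{X}\times\mathcal{X}\to\mathbb{R}$ be a measurable dissimilarity. It may be asymmetric or negative, and it need not obey the triangle inequality. We observe error states $D=(x_1,\dots,x_N)$, and $x_{N+1}$ denotes the next one.

Fix $\epsilon\in(0,1)$ such that
\begin{equation}
\label{eq: k}
    k=\lceil (N+1)(1-\epsilon)\rceil\le N.
\end{equation}
The nearest neighbor values within $D$ are\footnote{Repeated states count as distinct entries of $D$. If the minimum in Eq.~\ref{eq: alpha} instead excludes every copy of $x_i$, then $r$ and $C(\epsilon)$ can only grow, so Theorem~\ref{thm: main} holds under that reading too. An empty minimum is $+\infty$. For $N=1$ this gives $C(\epsilon)=\mathcal{X}$ and our bounds are trivial, so the proofs take $N\ge2$.}
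\begin{equation}
\label{eq: alpha}
    \alpha_i=\min_{\ell\le N,\ \ell\ne i} d(x_\ell,x_i),\qquad i=1,\dots,N.
\end{equation}
The \emph{threshold} $r=\alpha_{(k)}$ is the $k$'th smallest of these values, counted with multiplicity. It does not depend on the order of $D$. The suspected unsafe region of~\cite{feldman} is
\begin{equation}
\label{eq: region}
    C(\epsilon)=\{x \mid d(x_\ell,x)\le r \text{ for some } \ell\le N\}.
\end{equation}
All probabilities below are over both $D$ and $x_{N+1}$.

\section{Nearest Neighbor Conformal Prediction}
\label{sec: nncp}

\subsection{Main Results}

The following is the main theorem of~\cite{feldman} (Theorem V.1 there). All proofs are in the Appendix.

\begin{theorem}[Closed-Form Coverage]
\label{thm: main}
Let $x_1,\dots,x_{N+1}$ be IID from any distribution $F$, or more generally exchangeable. For every dissimilarity $d$ and every $\epsilon$ satisfying Eq.~\ref{eq: k},
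\begin{equation}
    \Pr[x_{N+1}\in C(\epsilon)]\ge \frac{k}{N+1}\ge 1-\epsilon.
\end{equation}
\end{theorem}

The proof uses one property of an order statistic: at least $k$ values are no larger than the $k$'th smallest. This holds with or without ties, so $F$ may have atoms and $d$ may take repeated values.

An upper bound on coverage does require an assumption on ties. The next result is Theorem V.3 of~\cite{feldman}.

\begin{theorem}[Symmetric Overcoverage]
\label{thm: sym}
In the setting of Theorem~\ref{thm: main}, suppose that $d$ is symmetric and that the values $d(x_i,x_j)$, $1\le i<j\le N+1$, are almost surely distinct. Then
\begin{equation}
    \Pr[x_{N+1}\in C(\epsilon)]\le\frac{k+1}{N+1}\le 1-\epsilon+\frac{2}{N+1}.
\end{equation}
\end{theorem}

\subsection{Asymmetric Dissimilarities}

For asymmetric $d$ without ties, Theorem V.4 of~\cite{feldman} states the upper bound $1-\epsilon+1/(N+1)+1/N$. Its proof treats the members of a family of pairwise values as equally likely to be the smallest. That family is selected by sorting the $\alpha_i$, so the required symmetry is not available. We prove a weaker bound and show that the stated one can fail.

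\begin{theorem}[Asymmetric Overcoverage]
\label{thm: asym}
In the setting of Theorem~\ref{thm: main}, suppose that the values $d(x_i,x_j)$, over ordered pairs $i\ne j$ in $\{1,\dots,N+1\}$, are almost surely distinct. Then
\begin{equation}
    \Pr[x_{N+1}\in C(\epsilon)]\le 1-\epsilon+\frac{2+\sqrt{2k}}{N+1}.
\end{equation}
\end{theorem}

\begin{theorem}[No Uniform Bound of Order $1/N$]
\label{thm: counter}
For every $c>0$ there are $\epsilon$, $N$, $F$, and $d$ such that IID samples from $F$ satisfy the assumptions of Theorem~\ref{thm: asym} and
\begin{equation}
    \Pr[x_{N+1}\in C(\epsilon)]> 1-\epsilon+\frac{c}{N+1}.
\end{equation}
\end{theorem}

Taking $c=3$ contradicts the bound stated in~\cite{feldman}. The miss rate guarantees of that paper use only the lower bound on coverage and are unaffected.

\section{Conclusion}
\label{sec: conclusion}

Nearest neighbor calibration is valid because the smallest leave-one-out threshold already covers $k$ of the $N+1$ states. This observation replaces the reduction to full conformal prediction. Counting the covered states from above also bounds how conservative the region can be.

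\section{Limitations}
\label{sec: limitations}

Theorem~\ref{thm: main} is not new, and our contribution to it is the proof. As in~\cite{feldman}, the guarantee is an average over the collected data. Theorems~\ref{thm: asym} and~\ref{thm: counter} do not determine the worst-case order of overcoverage for IID data. Our counterexample is artificial, and it does not decide whether a sharper bound holds for the Euclidean unsafe-safe score used in~\cite{feldman}.

\appendix[Proofs]

\subsection{Proof of Theorem~\ref{thm: main}}

\begin{proof}
For $j=1,\dots,N+1$, let $r_j$ be the threshold computed from the $N$ states other than $x_j$. Call $x_j$ \emph{covered} if $d(x_\ell,x_j)\le r_j$ for some $\ell\ne j$, and let $K$ be the number of covered states. Thus $x_{N+1}$ is covered exactly when $x_{N+1}\in C(\epsilon)$.

Let $r_i$ be the smallest of the thresholds. By the definition of $r_i$, at least $k$ states $x_j$ have a neighbor $x_\ell$, $\ell\ne j$, with
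\begin{equation}
\label{eq: key}
    d(x_\ell,x_j)\le r_i\le r_j.
\end{equation}
These states are covered, so $K\ge k$. By exchangeability all states have the same probability of being covered, and hence
\begin{equation}
\label{eq: count}
    \Pr[x_{N+1}\in C(\epsilon)]=\frac{\mathbb{E}[K]}{N+1}.
\end{equation}
This is at least $k/(N+1)\ge1-\epsilon$.
\end{proof}

\begin{remark}
The proof applies to any score $s(D;x)$ that ignores the order of $D$ and does not increase when a state is added to $D$, which is the setting of~\cite{waldron}. Write $D_{-j}$ and $D_{-ij}$ for the $N+1$ states with the indicated ones removed. Eq.~\ref{eq: key} then becomes $s(D_{-j};x_j)\le s(D_{-ij};x_j)\le r_i\le r_j$.
\end{remark}

\subsection{A Lemma for the Overcoverage Bounds}

The remaining proofs keep the notation $r_j$ and $K$ and use Eq.~\ref{eq: count}. Let $b_j=\min_{\ell\ne j}d(x_\ell,x_j)$, taken over all $N+1$ states, and let $p(j)$ be a minimizing index. Then $x_j$ is covered exactly when $b_j\le r_j$.

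\begin{lemma}
\label{lemma: below}
If $x_i$ is covered, then at most $k-1$ indices $j$ satisfy both $b_j<b_i$ and $p(j)\ne i$.
\end{lemma}
\begin{proof}
After $x_i$ is removed, each such $x_j$ still has nearest neighbor value $b_j<b_i\le r_i$. At most $k-1$ values lie strictly below the $k$'th smallest.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: sym}}

\begin{proof}
Choose a covered state $x_i$ with the largest $b_i$. If $p(j)=i$, then symmetry gives $b_j=d(x_j,x_i)\ge b_i$. Lemma~\ref{lemma: below} therefore shows that at most $k-1$ indices have $b_j<b_i$. Since the pairwise values are distinct, $b_j=b_i$ forces $\{j,p(j)\}=\{i,p(i)\}$, which allows at most two indices $j$. Hence $K\le k+1$ almost surely. Apply Eq.~\ref{eq: count} and $k\le(N+1)(1-\epsilon)+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: asym}}

\begin{proof}
Almost surely the $b_j$ are distinct. Relabeling does not change $K$, so assume $b_1<\dots<b_{N+1}$. Let $i_1<\dots<i_m$ be the covered indices greater than $k$. Then $K\le k+m$ and $i_t\ge k+t$.

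By Lemma~\ref{lemma: below}, the set $J_t=\{j<i_t\mid p(j)=i_t\}$ has at least $(i_t-1)-(k-1)\ge t$ elements. If $m\ge1$, the sets $J_1,\dots,J_{m-1}$ are disjoint, and their elements satisfy $j<i_m$ and $p(j)\ne i_m$. Applying the lemma at $i_m$ gives $m(m-1)/2\le k-1$. In all cases $m\le1+\sqrt{2k}$, and Eq.~\ref{eq: count} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: counter}}

\begin{proof}
Fix an integer $M\ge2$ with $\ln M\ge ec$. Set $\epsilon=1/(2M)$ and let $n=N+1$ be large. A state has three independent components:
\begin{itemize}
    \item a color, uniform on $\{1,\dots,M\}$;
    \item a type, which is \emph{hub} with probability $(M\ln M)/n$ and \emph{leaf} otherwise;
    \item a number $u$, uniform on $[0,1)$.
\end{itemize}
Let $L(x',x)=0$ if $x$ is a leaf and $x'$ is a hub of the same color. Let $L(x',x)=1$ if $x$ is a hub, and let $L(x',x)=2$ otherwise. Define
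\begin{equation}
    d(x',x)=L(x',x)+(u'+2u)/3,
\end{equation}
where $u'$ and $u$ belong to $x'$ and $x$. Then $L\le d<L+1$, and the values on ordered pairs are almost surely distinct.

Let $G$ be the event that there are more than $k$ leaves in total and more than $n-k$ leaves of each color. Each color has $n/M+o(n)$ leaves in probability, while $n-k=n/(2M)+O(1)$. Thus $\Pr[G]\to1$ as $n\to\infty$. Let $H$ be the event that every color has a hub, and let $Z\le M$ count the colors with exactly one hub.

Suppose $G\cap H$ holds. After removing a leaf, at least $k$ leaves remain, each with nearest neighbor value below $1$. The smallest threshold is therefore below $1$, so the $k$ covered states in Eq.~\ref{eq: key} are leaves. Now let $x_i$ be the only hub of its color. After its removal, more than $n-k$ leaves have nearest neighbor value at least $2$. Hence $r_i\ge2>b_i$, and $x_i$ is covered as well. Since $K\ge k$ also holds outside $G\cap H$,
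\begin{equation}
    K\ge k+Z\,\mathbf{1}_{G\cap H}.
\end{equation}

The hub counts of the $M$ colors converge jointly to independent Poisson variables of mean $\ln M$. Such a variable equals $0$ with probability $1/M$ and equals $1$ with probability $(\ln M)/M$. Therefore
\begin{equation}
    \mathbb{E}[Z\,\mathbf{1}_{G\cap H}]\to(\ln M)\Big(1-\frac1M\Big)^{M-1}>\frac{\ln M}{e}\ge c.
\end{equation}
For large $n$ we obtain $\mathbb{E}[K]>k+c\ge n(1-\epsilon)+c$, and Eq.~\ref{eq: count} gives the claim.
\end{proof}

\end{document}
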